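\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fail}{\mathrm{fail}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{A Converse to the Method of Mixtures for PAC-Bayes Martingale Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which concentration bounds for mixtures of martingales hold uniformly over all posteriors and all finite times.
Every such bound in terms of variance and KL divergence is implied by Robbins' method of mixtures,
up to (a) a universal factor in the failure probability and (b) an additive $\frac12\ln\ln\ln \KL$ in the divergence.
The second loss is necessary, and its coefficient is optimal.
We also prove a PAC-Bayes form of the Kolmogorov--Erd\H{o}s integral test.
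\end{abstract}

\section{Introduction}

A PAC-Bayes inequality controls the average of many dependent martingales under a posterior chosen after seeing the data.
Seldin et al.\ \cite{Sel} proved such inequalities at a fixed time.
Balsubramani \cite{B15} obtained one that holds at all times, at the rate of the law of the iterated logarithm (LIL),
by averaging an exponential supermartingale over its scale parameter.
This is the method of mixtures of Robbins and Siegmund \cite{R70,RS70}, and it has since become a standard tool for confidence sequences
and time-uniform PAC-Bayes bounds \cite{HRMS,CWR}.

The goal in \cite{B15} was a bound that is optimal over posteriors and times together.
The evidence offered there was the LIL for one martingale, and the need for a KL term at one time.
But no single bound is best, because tightness at one variance and divergence can be traded for tightness at another.
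To settle the question one has to describe \emph{all} valid bounds, however they are proved.

This paper gives that description.
From any valid bound we extract a distribution over the scale parameter whose mixture bound is as good, apart from a triple logarithm of the divergence.
We also construct valid bounds that beat every mixture by this triple logarithm.

\subsection{Preliminaries}

A \emph{family} consists of a finite set $\cH$, a prior $\pi$ on it, and continuous local martingales $\{M_t(h)\}_{h\in\cH}$
in a common filtration, with $M_0(h)=0$ and quadratic variations $V_t(h)$.\footnote{Finiteness only strengthens the converse results,
whose proofs use uniform priors. Lemma~\ref{lem:mix} holds for any jointly measurable family.}
Discrete time is treated in Theorem~\ref{thm:discrete}.
For a posterior $\rho$ on $\cH$, write $\E_\rho M_t$ and $\E_\rho V_t$ for the averages over $h\sim\rho$.
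The letters $c,C,\delta_0$ denote positive universal constants, and $c,C$ may change from line to line.

A \emph{boundary} is any function $g:[0,\infty)^2\to[0,\infty]$ that is nondecreasing in each argument. Its failure probability is
\[
\fail(g)=\sup_{\text{families}} P\Big(\exists\, t,\rho:\ \E_\rho M_t>g\big(\E_\rho V_t,\ \KL(\rho\|\pi)\big)\Big).
\]
For a finite measure $\gamma$ on $[0,\infty)$ with total mass $|\gamma|$, put
\[
X^\lambda(m,v)=e^{\lambda m-\lambda^2v/2},\qquad U_\gamma=\int X^\lambda\,\gamma(d\lambda),\qquad
g_\gamma(v,k)=\inf\{m\ge0:\ U_\gamma(m,v)\ge e^k\}.
\]
The method of mixtures says that $\fail(g_\gamma)\le|\gamma|$ (Lemma~\ref{lem:mix}). Our main result is its converse.

\begin{thm}[Completeness of the Method of Mixtures]\label{thm:main}
Let $g$ be any boundary with $\fail(g)\le\delta\le\delta_0$. There is a measure $\gamma$ with $|\gamma|\le C\delta$ such that
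\begin{equation}\label{eq:main}
g_\gamma\Big(v,\ k-\tfrac12\ln\ln\ln(k+16)\Big)\ \le\ g(v,k)\qquad\text{for all } v>0,\ k\ge2 .
\end{equation}
\end{thm}

Nothing is assumed about the smoothness, concavity or growth of $g$, and the loss does not depend on $v$. The loss cannot be reduced.

\begin{thm}[Sharpness]\label{thm:sharp}
For all $\epsilon\in(0,\frac12)$, $\delta\in(0,1)$ and $A<\infty$ there is a boundary $g$ with $\fail(g)\le\delta$ for which
no $\gamma$ of mass at most $A$ satisfies \eqref{eq:main} with $\frac12-\epsilon$ in place of $\frac12$.
\end{thm}

Under the monotonicity hypothesis of the classical integral test \cite{E42}, the failure probability is given by an explicit series, with no triple logarithm.

\begin{thm}[PAC-Bayes Integral Test]\label{thm:test}
Let $g$ be a boundary such that $\phi(v,k)=g(v,k)/\sqrt v$ is at least $1$ and nondecreasing in $v$ for $v\ge1$. With $\sup\emptyset=0$, let
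\[
S(g)=\sum_{n\in\mathbb Z}\ \sup\Big\{\phi(v,k)\,e^{k-\phi(v,k)^2/2}\ :\ v\ge16,\ k\ge2,\ 2^n\le g(v,k)/v<2^{n+1}\Big\}.
\]
Then $\fail(g)\ge c\min\{1,S(g)\}$, and the boundary $g(v\vee16,k\vee2)$ has failure probability at most $C\,S(g)$.
\end{thm}

The last result covers the bounded increments of \cite{Sel,B15}, and the sub-Gaussian setting of confidence sequences.

\begin{thm}[Discrete Time]\label{thm:discrete}
\emph{(a)} Consider discrete-time families with increments bounded by $1$, where $V_t$ is the sum of the conditional variances.
Theorem~\ref{thm:main} and the lower bound in Theorem~\ref{thm:test} remain true when $\fail$ is computed over these families.
Conversely, for every $\gamma$, with probability at least $1-|\gamma|$, all $t,\rho$ with $v=\E_\rho V_t>0$ and $k=\KL(\rho\|\pi)$ satisfy
\[
\E_\rho M_t\le g_\gamma(v,k)+\frac{g_\gamma(v,k)^2}{6v}.
\]
\emph{(b)} Let $g:[0,\infty)\to[0,\infty]$ be nondecreasing. Suppose $P(\exists t: M_t>g(V_t))\le\delta\le\delta_0$ for every single martingale whose increments
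are conditionally sub-Gaussian, with predictable variance proxies summing to $V_t$.
Then there is a $\gamma$ with $|\gamma|\le C\delta$ and $g_\gamma(v,0)\le g(v)$ for all $v>0$.
\end{thm}

\subsection{Discussion}

We begin with the bound that prompted this work.

\begin{thm}[Restatement of Thm.~1 from \cite{B15}]\label{thm:old}
For increments bounded by $e^2$, with probability at least $1-\delta$, for all $\rho$ and all $t$ at which $\E_\rho V_t$ is large enough relative to $\KL(\rho\|\pi)+\ln(4/\delta)$,
\[
|\E_\rho M_t|\le\sqrt{6(e-2)\,\E_\rho V_t\Big(2\ln\ln\frac{3(e-2)\E_\rho V_t}{|\E_\rho M_t|}+\ln\frac2\delta+\KL(\rho\|\pi)\Big)} .
\]
\end{thm}

Theorem~\ref{thm:test} shows how far this can be improved. For $0\le\epsilon\le1$, put $\kappa=k+\ln(1/\delta)$ and $u=v+\kappa+16$, and consider
\begin{equation}\label{eq:lil}
g(v,k)=\sqrt{2v\Big(\kappa+L+\tfrac12\ln(\kappa+L)\Big)},\qquad L=\ln\ln u+(1+\epsilon)\ln\ln\ln u .
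\end{equation}
Here $\phi e^{k-\phi^2/2}$ is of order $\delta e^{-L}$, and $u\ge4^{|n|-1}$ in the $n$th term of the series.
So $S(g)\le C\delta/\epsilon$ for $\epsilon>0$.
If the coefficient $\frac12$ is lowered, a single term of the series is infinite.
If $\epsilon=0$, the series diverges even when restricted to one curve $k=2v^\theta$, for any $0\le\theta<1$.
Thus the price $\frac12\ln(\kappa+L)$ and the LIL price $L$ have to be paid together.

Upper bounds of the mixture type are known.
Chugg, Wang and Ramdas \cite{CWR} give a general recipe for them, and the same potential drives the Squint algorithm \cite{KvE}; see also \cite{JJKO}.
Our contribution is the converse, for which we know the following partial precedents.
Foong et al.\ \cite{FBBT} and Hellstr\"om and Guedj \cite{HG} find the limits of the standard fixed-time PAC-Bayes proof, rather than of all true inequalities.
Robbins and Siegmund \cite{RS70} and Howard et al.\ \cite{HRMS} show that certain mixture boundaries are tight for one martingale,
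and \cite{Ler,B26} relate mixtures to the classical integral test.
Ramdas et al.\ \cite{RRLK} show that admissible sequential inference rests on nonnegative martingales, which need not be mixtures.
Larsson, Ramdas and Ruf \cite{LRR} use duality to describe the e-variables for one sub-Gaussian observation.
Our duality step is of that kind, and it has an analogue in the theory of harmonic majorants \cite{BNT}.

Some restriction like $k\ge2$ is needed, because the converse is false for a single continuous martingale.
Brownian motion exceeds a large level $a$ before time $1$ with probability of order $e^{-a^2/2}/a$, whereas $g_\gamma(1,0)\le a$ forces $|\gamma|\ge e^{-a^2/2}$.
This is the ``missing factor'' of exponential inequalities \cite{T95}.
Lemma~\ref{lem:attempt} shows that it disappears as soon as the posterior can interpolate between two martingales.

Our results concern bounds that depend only on $\E_\rho V_t$ and $\KL(\rho\|\pi)$ and that hold for all martingales.
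Independent data, or further statistics, may permit better bounds.
For bounded increments, the two directions of Theorem~\ref{thm:discrete}(a) differ by the usual Bernstein term.
We have not optimized the universal constants.

\subsubsection{Proof Overview}

We first record the known direction. It uses the Donsker--Varadhan inequality $\E_\rho f\le\KL(\rho\|\pi)+\ln\E_\pi e^f$ \cite{DV},
and Ville's inequality $P(\exists t: Z_t\ge y)\le Z_0/y$ for nonnegative supermartingales.

\begin{lem}[Method of Mixtures; cf.\ \cite{RS70,CWR}]\label{lem:mix}
$\fail(g_\gamma)\le|\gamma|$.
\end{lem}
\begin{proof}
The process $Z_t=\E_\pi U_\gamma(M_t,V_t)$ is a nonnegative supermartingale with $Z_0=|\gamma|$. Since $\ln U_\gamma$ is convex,
\[
\ln U_\gamma(\E_\rho M_t,\E_\rho V_t)\le\E_\rho\ln U_\gamma(M_t,V_t)\le\KL(\rho\|\pi)+\ln Z_t .
\]
So crossing $g_\gamma$ forces $Z_t\ge1$.
\end{proof}

For the converse, we regard each point of the boundary as a target.
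If every mixture that certifies all the targets has large mass, we must build one family that reaches some target with comparable probability.
Splitting the prior among the targets in advance does not work, since the split costs as much divergence as it gains in probability.
The same hypotheses have to serve all the targets.

\subsubsection{Letting the Path Choose the Scale Parameter}

A Brownian path on its way to $(m,v)$ has slope close to $m/v$. So we let the hypotheses run, read off their slope, and only then commit them to a target.
When most of the deviation is due to chance, as in the LIL, all hypotheses share one path until they commit.
When most of it is paid for by the divergence, they follow independent paths and commit very late.

The triple logarithm arises in the second case.
On its way to a target with divergence $k$, a path passes through about $\ln k$ relevant time scales.
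By the LIL, its slope strays by about $\sqrt{\ln\ln k}$ standard deviations along the way.
To keep such excursions from causing wrong commitments, we must narrow the selection windows by that factor.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout this section $\fail(g)\le\delta\le\delta_0$.
A family \emph{reaches} a triple $(m,v,k)$ if for some $t$ and $\rho$,
\[
\E_\rho M_t>m,\qquad \E_\rho V_t\le v,\qquad \KL(\rho\|\pi)\le k .
\]
A \emph{target} is a triple with $v>0$, $k\ge2$ and $g(v,k)\le m<\infty$.
By monotonicity of $g$, every family reaches some target with probability at most $\delta$.
The \emph{slope}, \emph{score}, \emph{overhead} and \emph{kernel} of a target $j=(m_j,v_j,k_j)$ are
\[
\lambda_j=\frac{m_j}{v_j},\qquad a_j=\frac{m_j}{\sqrt{v_j}},\qquad x_j=\frac{a_j^2}2-k_j,\qquad K_j(\lambda)=e^{-v_j(\lambda-\lambda_j)^2/2}.
\]
Let $\beta(k)=\sqrt{\ln\ln(k+16)}\ge1$. Since $X^\lambda(m_j,v_j)=e^{a_j^2/2}K_j(\lambda)$, it suffices to find $\gamma$ with $|\gamma|\le C\delta$ and
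\begin{equation}\label{eq:goal}
\int K_j\,d\gamma\ \ge\ c\,e^{-x_j}/\beta(k_j)\qquad\text{for every target } j .
\end{equation}
The measure $\gamma/c$ then satisfies \eqref{eq:main}.

\subsection{Reaching a Single Target}

\begin{lem}\label{lem:attempt}
Let $v>0$, $k\ge\ln4$ and $\alpha\ge1$. There is a family with uniform prior, with $\E_\pi M_t\equiv0$ and $V_t(h)\le4v$,
that reaches $(m,v,k)$ with probability at least $c\min\{1,e^{k-m^2/2v}\}$ whenever $\alpha\le m/\sqrt v\le4\alpha$.
\end{lem}
\begin{proof}
By scaling, assume $v=1$. Let $\eta=1/\alpha$ and $N=\lfloor e^k/4\rfloor\ge e^k/8$.
Take independent Brownian motions $B^1,\dots,B^N$ on $[0,1]$, and let the family consist of the $4N$ martingales $\pm B^i$ and $\pm(1+\eta)B^i$.
Every posterior has divergence at most $\ln(4N)\le k$.

Put $\omega=1+\eta^2/4$ and $a=m\sqrt\omega$. If $\omega t\in[(1+\eta)^{-2},1]$, then $s=(\omega t)^{-1/2}$ lies in $[1,1+\eta]$.
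Mix $B^i$ and $(1+\eta)B^i$ so that the mean multiplier is $s$. The variance of the multiplier is at most $\eta^2/4$, so
\[
\E_\rho M_t=sB^i_t,\qquad \E_\rho V_t\le(s^2+\eta^2/4)\,t\le1 .
\]
Hence $(m,1,k)$ is reached if $B^i_t>a\sqrt t$ at some such $t$.

By Brownian scaling, the probability of this event does not change if $t$ ranges over $[1,(1+\eta)^2]$ instead.
The line $a(1+t)/2$ lies strictly above $a\sqrt t$ for $t>1$.
The Bachelier--L\'evy formula for the first passage density through a line \cite{Ler} therefore bounds the probability below by
\[
\int_1^{(1+\eta)^2}\frac{a}{2\sqrt{2\pi t^3}}\exp\Big(-\frac{a^2}2-\frac{a^2(t-1)^2}{8t}\Big)dt\ \ge\ c\,e^{-m^2/2}.
\]
Here we used $1\le a\eta\le5$, $2\eta\le(1+\eta)^2-1\le3\eta$ and $a^2\le m^2+4$. The $N$ events are independent, which finishes the proof.
\end{proof}

We call this family an \emph{attempt} with parameters $(v,k,\alpha)$.
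To append an attempt to an existing family, we add its index set as a new coordinate of $\cH$ and drive it by new Brownian motions.
For product posteriors, the means, variances and divergences of the two stages add.

Applying Lemma~\ref{lem:attempt} to one target, with its score raised to $1$ if necessary, gives $\delta\ge c\min\{1,e^{-x_j}\}$.
So by taking $\delta_0$ small we may assume that
\[
x_j\ge x_0\quad\text{and}\quad a_j^2\ge2x_0\qquad\text{for every target},
\]
where $x_0$ is a universal constant as large as we need. We also take $\delta_0$ small enough that each inequality $\delta\ge c\min\{1,S\}$ below implies $S\le C\delta$.

\subsection{Selection by Common Noise}

Write $\Lambda_n=2^n$, and call $[\Lambda_n,2\Lambda_n)$ the $n$th \emph{octave}.

\begin{lem}\label{lem:common}
For finitely many $n$, let $\ell_n\ge x_0$ and divide the $n$th octave into $\lceil\sqrt{\ell_n}\rceil$ equal cells.
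Let $J$ be a set of targets whose slopes lie in distinct cells, such that those in the $n$th octave have $x_j\ge\ell_n$ and $a_j\le2\ell_n$.
Then $\sum_{j\in J}e^{-x_j}\le C\delta$.
\end{lem}
\begin{proof}
At the cost of a factor $3$, assume that all the $n$ are congruent modulo $3$. Put
\[
s_n=\frac{\ell_n}{64\Lambda_n^2},\qquad d_n=\frac{16\ell_n^2}{\Lambda_n^2}.
\]
Then $\Lambda_n^{-2}\le s_n/2$. Also $v_j=a_j^2/\lambda_j^2$ lies in $[32s_n,d_n/4]$ for each $j\in J$ in the $n$th octave.
For a Brownian motion $B$, define
\[
\hat\lambda_n=B_{s_n}/s_n,\qquad A_n=\{\hat\lambda_n\in[\Lambda_n,2\Lambda_n)\},\qquad
G_n=\Big\{\sum_{l:\,s_l<s_n}d_l\ind_{A_l}\le\Lambda_n^{-2}\Big\}.
\]

\emph{The family.} All hypotheses follow $B$. If at time $s_n$ the event $A_n\cap G_n$ holds and $\hat\lambda_n$ lies in the cell of some $j\in J$, we pause $B$.
We append an attempt with parameters $(v',k_j,a_j/2)$, where $v'=v_j-s_n-\Lambda_n^{-2}$, and then resume $B$.
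Each $j$ has its own coordinate of $\cH$.

Earlier attempts have left $\E_\pi M$ unchanged, and on $G_n$ they have added at most $\Lambda_n^{-2}$ to $\E_\pi V$.
So $j$ is reached if the attempt reaches $(m',v',k_j)$, where $m'=m_j-B_{s_n}$.
Both $m'/m_j$ and $v'/v_j$ lie in $[\frac{15}{16},1]$, so Lemma~\ref{lem:attempt} applies. We have the identity
\[
\frac{m'^2}{2(v_j-s_n)}=\frac{a_j^2}2-\frac{B_{s_n}^2}{2s_n}+\frac{s_nv_j(\hat\lambda_n-\lambda_j)^2}{2(v_j-s_n)} .
\]
The last term is at most $1$, because a cell has length at most $1/(8\sqrt{s_n})$.
Replacing $v_j-s_n$ by $v'$ on the left adds at most $\frac12(\frac{16}{15})^2\lambda_j^2\Lambda_n^{-2}\le3$.

Define $Z_n=\exp(-x_j+B_{s_n}^2/2s_n)$ if $A_n$ holds and $\hat\lambda_n$ is in the cell of $j\in J$, and $Z_n=0$ otherwise.
On $A_n$ we have $B_{s_n}^2/2s_n\le\ell_n/32$, so $Z_n\le1$.
Given $B$, the attempts are independent, and the one at time $s_n$ succeeds with probability at least $cZ_n$.
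With $Y=\sum_nZ_n\ind_{G_n}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
\delta\ \ge\ \E\big[1-e^{-cY}\big]\ \ge\ c\,\E\frac Y{1+Y}\ \ge\ c\,\frac{(\E Y)^2}{\E Y+\E Y^2}.
\end{equation}

\emph{First moment.} The exponential in $Z_n$ cancels that in the Gaussian density, and each cell has length at least $1/(16\sqrt{s_n})$.
Thus $S:=\sum_n\E Z_n\ge c\sum_Je^{-x_j}$.

Condition on $B_{s_n}$, on the event $A_n$. For $s_l<s_n$, the variable $\hat\lambda_l$ is Gaussian with mean $\hat\lambda_n$ and variance at most $1/s_l$.
This mean is at distance at least $\frac12\max\{\Lambda_l,\Lambda_n\}$ from the $l$th octave. Therefore
\begin{align*}
P(G_n^c\mid B_{s_n})&\le\sum_{l:\,s_l<s_n}\min\{1,d_l\Lambda_n^2\}\,P(A_l\mid B_{s_n})\\
&\le\sum_{l>n}16\,\ell_l^2\,4^{n-l}e^{-\ell_l/512}+\sum_{l<n}e^{-4^{n-l}\ell_l/512}\ \le\ \frac12
\end{align*}
for large $x_0$. So $S/2\le\E Y\le S$.

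\emph{Second moment.} If $l\ne n$ and $s_l=s_n$, then $Z_lZ_n=0$.
If $s_l<s_n$, then $Z_lZ_n\ind_{G_n}$ vanishes unless $d_l\Lambda_n^2\le1$. In that case $s_l\le s_n/2$ and $\ell_l\Lambda_n\le\Lambda_l$.
On $A_l\cap A_n$, the joint density of $(B_{s_l},B_{s_n})$ at $(y,y')$, divided by the product of its marginals, is then
\[
\sqrt{\frac{s_n}{s_n-s_l}}\exp\Big(\frac{y'^2}{2s_n}-\frac{(y'-y)^2}{2(s_n-s_l)}\Big)\le\sqrt2\,e^{yy'/s_n}\le\sqrt2\,e^{4\Lambda_l\Lambda_ns_l}\le C .
\]
Together with $Z_n\le1$, this gives $\E Y^2\le S+CS^2$. Now \eqref{eq:second} yields $\delta\ge c\min\{1,S\}$.
\end{proof}

\subsection{Selection by Independent Noise}

\begin{lem}\label{lem:indep}
Let $J$ be a finite set of targets, with weights $\mu_j\in[0,1]$ and widths $\sigma_j\in[a_j^{-1/2},\frac12]$ such that $x_j\le\sigma_j^2a_j^2/8$. Put
\[
b_j(\lambda)=|\lambda-\lambda_j|\sqrt{v_j},\qquad \widetilde K_j=\exp\big(-(1-\sigma_j^2)\,b_j^2/2+\sigma_jb_j\big).
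\]
If $\sum_J\mu_j\widetilde K_j(\lambda)\le\frac14$ for all $\lambda\ge0$, then $\sum_J\mu_j\sigma_je^{-x_j}\le C\delta$.
\end{lem}
\begin{proof}
Let $S=\sum_J\mu_j\sigma_je^{-x_j}$ and $s_j=(1-\sigma_j^2)v_j$. Order $J$ by $s_j$, breaking ties arbitrarily. For a path $B$ define the window
\[
W_j=\big\{|B_{s_j}-\lambda_js_j|\le\sigma_j\sqrt{v_j}\big\}.
\]
Let $Q_j$ be the law of Brownian motion with drift $\lambda_j$. Then $Q_j(W_j)\ge\sigma_j/2$.

\emph{Thinning the targets.} On $W_j$ we have $\lambda:=B_{s_j}/s_j\ge0$. Given $B_{s_j}$, for $i<j$ the variable $B_{s_i}$ is Gaussian with mean $\lambda s_i$ and variance at most $s_i$. Hence
\[
Q_j(W_i\mid B_{s_j})\le\exp\Big(-\frac{\big((1-\sigma_i^2)b_i(\lambda)-\sigma_i\big)_+^2}{2(1-\sigma_i^2)}\Big)\le\widetilde K_i(\lambda).
\]
Declare each $j$ \emph{active} independently with probability $\mu_j$. Let $F_j$ be $W_j$ minus the union of the $W_i$ over active $i<j$.
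The mean of $Q_j(W_j\setminus F_j)$ is at most $Q_j(W_j)/4$.
By Markov's inequality, $Q_j(F_j)\ge\sigma_j/4$ with probability at least $\frac12$, and this event is independent of whether $j$ is active.
Call $j$ \emph{good} if it is active and $Q_j(F_j)\ge\sigma_j/4$. By averaging, we can fix an active set for which
\[
\sum_{j\text{ good}}\sigma_je^{-x_j}\ge S/2 .
\]

\emph{First stage.} Take $N$ hypotheses following independent Brownian motions, with uniform prior.
Stop each one at time $s_j$ for the first active $j$ whose window it meets, and label it $j$.
Let $\rho_j$ be supported on the hypotheses labeled $j$, with weights proportional to $X^{\lambda_j}(M(h),s_j)$. Then
\[
\KL(\rho_j\|\pi)=\lambda_j\E_{\rho_j}M-\lambda_j^2s_j/2-\ln\E_\pi\big[X^{\lambda_j}(M,s_j)\,\ind\{\text{label } j\}\big].
\]
Let $j$ be good and let $N\to\infty$. By the law of large numbers, the last average tends to $Q_j(F_j)\ge\sigma_j/4$, and $\E_{\rho_j}M$ tends to $\E_{Q_j}[B_{s_j}\mid F_j]$.
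Choose $w_j$ with $|w_j|\le\sigma_j\sqrt{v_j}$ so that $\lambda_js_j+w_j$ is slightly below this limit.
For large $N$, with probability at least $\frac12$, every good $j$ satisfies
\[
\E_{\rho_j}M\ge\lambda_js_j+w_j,\qquad \E_{\rho_j}V=s_j,\qquad \KL(\rho_j\|\pi)\le\lambda_j^2s_j/2+\lambda_jw_j+\ln(8/\sigma_j).
\]

\emph{Second stage.} For each good $j$, dropping its index, it remains to reach
\[
m'=\lambda\sigma^2v-w,\qquad v'=\sigma^2v,\qquad k'=\sigma^2a^2/2-x-\lambda w-\ln(8/\sigma).
\]
We have $|\lambda w|\le\sigma a$, $1/\sigma\le\sigma a$ and $\sigma^2a^2\ge8x\ge8x_0$. So $k'\ge\ln4$. Moreover
\[
\big|m'/\sqrt{v'}-\sigma a\big|\le1,\qquad k'-\frac{m'^2}{2v'}=-x-\ln\frac8\sigma-\frac{w^2}{2v'}\ \ge\ -x-\ln\frac8\sigma-\frac12 .
\]
Let the hypotheses labeled $j$ run an attempt with parameters $(v',k',\sigma a/2)$.
These attempts involve disjoint sets of hypotheses. They succeed independently, with probabilities at least $c\,\sigma_je^{-x_j}$.
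Therefore $\delta\ge c\min\{1,S\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\sigma_j=1/(2\beta(k_j))$. We split the targets into two classes and find a measure satisfying \eqref{eq:goal} for each. Their sum proves the theorem.

\emph{Targets with $x_j>\sigma_j^2a_j^2/8$.} Since $k_j\le a_j^2/2$ and $a_j$ is large, these have $a_j\le x_j$.
For each octave containing the slope of such a target, let $\ell_n$ be the infimum of their overheads there, and form cells as in Lemma~\ref{lem:common}.
For each cell $I$, let $p_I$ be the supremum of $e^{-x_j}$ over targets of this class with $\lambda_j\in I$ and $x_j\le2\ell_n$.
Lemma~\ref{lem:common}, applied to finitely many near-maximizers at a time, gives
\[
\sum_ne^{-\ell_n}\le\sum_Ip_I\le C\delta .
\]
Let $\gamma$ spread mass $p_I$ uniformly on each cell $I$, and mass $e^{-\ell_n}$ uniformly on the $n$th octave. For any interval $I\ni\lambda_j$,
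\begin{equation}\label{eq:avg}
\frac1{|I|}\int_IK_j(\lambda)\,d\lambda\ \ge\ c\min\Big\{1,\frac1{|I|\sqrt{v_j}}\Big\}.
\end{equation}
If $x_j\le2\ell_n$, the cell of $j$ has $|I|\sqrt{v_j}\le a_j\sqrt{2/x_j}\le8\beta(k_j)$, and \eqref{eq:goal} follows.
If $x_j>2\ell_n$, the mass on the octave gives $\int K_j\,d\gamma\ge c\,e^{-x_j/2}/a_j\ge c\,e^{-x_j}$.

\emph{Targets with $x_j\le\sigma_j^2a_j^2/8$.} These have $x_j\le a_j^2/32$, $k_j\ge a_j^2/4$ and $\sigma_j\ge a_j^{-1/2}$.
We claim that for finitely supported weights $\mu_j\ge0$ on this class,
\begin{equation}\label{eq:dual}
\sup_{\lambda\ge0}\sum_j\mu_jK_j(\lambda)\le1\qquad\Longrightarrow\qquad S:=\sum_j\mu_j\sigma_je^{-x_j}\le C\delta .
\end{equation}
We may assume $S\le1$; otherwise scale $\mu$ down to $S=1$, and the conclusion contradicts $\delta\le\delta_0$.
It suffices to show that $\sum_j\mu_j\widetilde K_j(\lambda)\le C$ for each $\lambda\ge0$, for then Lemma~\ref{lem:indep} applies to a constant multiple of $\mu$.
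Fix $\lambda$ and split the sum into three parts.
\begin{itemize}
\item If $\sigma_jb_j\le4$, then $\widetilde K_j\le e^{12}K_j$, so these terms total at most $e^{12}$. All other terms have $b_j>8$, and hence $\widetilde K_j\le e^{-b_j^2/4}$.
\item If $\sigma_jb_j>4$ and $b_j\ge a_j/2$, then $\widetilde K_j\le e^{-a_j^2/16}\le\sigma_je^{-x_j}$. These terms total at most $S\le1$.
\item The remaining terms have $8\beta(k_j)<b_j<a_j/2$. Group them by the integer $r\ge1$ with $2^r\le a_j<2^{r+1}$.
In group $r$ we have $\ln(k_j+16)\ge r$, so $\widetilde K_j\le r^{-8}e^{-b_j^2/8}$. We also have $2^{r-1}\le\lambda\sqrt{v_j}\le3\cdot2^r$.
Consider the members of the group whose slopes lie in one interval of length $\lambda2^{-r}$.
Evaluating the hypothesis of \eqref{eq:dual} at one of these slopes shows that their total weight is at most $e^{9/2}$.
Since $b_j\ge\frac12|\lambda-\lambda_j|/(\lambda2^{-r})$, summing over such intervals shows that group $r$ contributes at most $Cr^{-8}$.
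\end{itemize}
This proves \eqref{eq:dual}.

Let $\Gamma$ be the set of measures on $[0,\infty)$ of mass at most $C\delta$, with $C$ as in \eqref{eq:dual}.
It is convex and weak-$*$ compact, and each $K_j$ is continuous and vanishes at infinity.
Suppose finitely many of the closed constraints $\int K_j\,d\gamma\ge\sigma_je^{-x_j}$ had no common solution in $\Gamma$.
A separating hyperplane would then give weights $\mu_j\ge0$ with
$C\delta\sup_\lambda\sum_j\mu_jK_j(\lambda)<\sum_j\mu_j\sigma_je^{-x_j}$, contradicting \eqref{eq:dual}.
By compactness, one $\gamma\in\Gamma$ satisfies all the constraints. This is \eqref{eq:goal} for the second class.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

We place targets in the gaps of a Cantor-like mixture. They can be certified cheaply by supermartingales that expire in finite time, but not by any mixture.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
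Let $p$ be large, depending on $\epsilon,\delta,A$. Put
\[
q=p\ln p,\qquad T=p/\ln p,\qquad \Theta=\{\pm p,\pm q\},\qquad Z=\sum_{\theta\in\Theta}e^{\theta^2/2}.
\]

\emph{The tree.} Each node $j$ has a slope $\lambda_j$, a variance $v_j$, a weight $\nu_j$ and a load. At the root these are $1$, $e^{2q^2}$, $1$ and $0$.
A node with load at least $1$ is a leaf. Every other node $j$ has one child for each $\theta\in\Theta$.
This child has slope $\lambda_j+\theta/\sqrt{v_j}$, variance $q^6v_j$, weight $\nu_je^{\theta^2/2}/Z$, and load larger than its parent's by $e^{-\theta^2/2}$.
The depth is at most $\lceil e^{q^2/2}\rceil$, and all slopes lie in $[\frac12,2]$.

Let $J$ be the set of internal nodes, and let $c_j=\nu_j/Z$. The weighted mean load of the leaves equals $4\sum_Jc_j$ and lies in $[1,2]$. So
\begin{equation}\label{eq:sumc}
\tfrac14\le\textstyle\sum_Jc_j\le\tfrac12 .
\end{equation}
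For $j\in J$, put $m_j=\lambda_jv_j$ and $k_j=\lambda_j^2v_j/2+\ln(\delta Tc_j/10)$.
For large $p$, the depth bound gives $\ln(1/c_j)\le e^{q^2}$ and $\ln v_j\le e^{q^2}/2$. Hence $k_j\ge2$ and $\beta(k_j)\le q$. Define the boundary
\[
g(v,k)=\min\{m_j:\ j\in J,\ v_j\ge v,\ k_j\ge k\},\qquad\min\emptyset=\infty .
\]

Let $I_j=\{\lambda:|\lambda-\lambda_j|\sqrt{v_j}\le2q\}$. These intervals are nested along branches and disjoint for siblings.
If $\lambda$ lies in the interval of the child $\theta$ of $j$, then $z=(\lambda-\lambda_j)\sqrt{v_j}$ satisfies
\begin{equation}\label{eq:near}
|z-\theta|\le2/q^2,\qquad\text{and hence}\qquad|z^2-\theta^2|/2\le2 .
\end{equation}

\emph{The boundary is valid.} Let $U$ be the mixture of the $X^{\lambda_i}$ over the leaves $i$, with their weights, so that $U(0,0)=1$.
Fix $j\in J$, and use the coordinates $w=(m-\lambda_jv)/\sqrt{v_j}$ and $\tau=v/v_j-1$. Then
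$X^{\lambda_j+z/\sqrt{v_j}}=X^{\lambda_j}e^{zw-z^2(1+\tau)/2}$. Put
\[
f_j=Tc_jX^{\lambda_j}e^{-p^2\tau}.
\]
In $U$, keep only the leaves that descend from one child $\theta$ of $j$; their total weight is $c_je^{\theta^2/2}$.
Choose $\theta$ with the sign of $w$, and with $|\theta|=p$ if $\tau\ge0$ and $|\theta|=q$ if $\tau<0$. By \eqref{eq:near},
\[
U/f_j\ \ge\ e^{-2}\,T^{-1}\exp\big(p|w|/2+\theta^2|\tau|/4\big).
\]
Let $r=2\ln p/p$. Since $e^2T\le p$, the inequality $f_j>U$ forces $|w|<r$, $|\tau|<r^2$ and $\tau>-4\ln p/q^2$.
On this set $f_j\le eTc_jX^{\lambda_j}$, and the function
\[
H_j=\frac r{\sqrt{2r^2-\tau}}\exp\Big(-\frac{w^2}{2(2r^2-\tau)}\Big)\ind\{\tau<r^2\}
\]
is at least $\frac13$. Therefore $u=U+3eT\sum_Jc_jX^{\lambda_j}H_j$ dominates every $f_j$.

On $\{\tau<r^2\}$, the function $X^{\lambda_j}H_j$ is annihilated by $\partial_v+\frac12\partial_m^2$.
Along $(M_t,V_t)$ it is thus a nonnegative local martingale until it drops to zero for good.
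So $\E_\pi u(M_t,V_t)$ is a nonnegative supermartingale. By \eqref{eq:sumc}, its initial value is at most $1+3eTr/2\le10$.

If $g$ is crossed, some $(m_j,v_j,k_j)$ is reached. The function $\ln f_j$ is affine, increasing in $m$ and decreasing in $v$. So the Donsker--Varadhan inequality gives
\[
\E_\pi u(M_t,V_t)\ge\E_\pi f_j(M_t,V_t)\ge f_j(m_j,v_j)\,e^{-k_j}=10/\delta .
\]
By Ville's inequality, $\fail(g)\le\delta$.

\emph{No light mixture matches it.} We first show that $\sum_JK_j(\lambda)\le C$ for every $\lambda$.
The nodes $j\in J$ with $\lambda\in I_j$ form a chain, possibly empty, starting at the root. The last of them contributes at most $1$.
By \eqref{eq:near}, each earlier one contributes at most $e^2$ times the next load increment, and these increments sum to less than $1$.

The remaining nodes form at most $4\lceil e^{q^2/2}\rceil+1$ subtrees. The root $i$ of each has $b=|\lambda-\lambda_i|\sqrt{v_i}>2q$.
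All slopes in its subtree are at distance at least $b/(3\sqrt{v_i})$ from $\lambda$. So the subtree contributes at most
\[
e^{-b^2/2}+\sum_{d\ge1}4^de^{-q^{6d}b^2/18}\le2e^{-2q^2},
\]
which proves the bound.

Finally, suppose $\gamma$ satisfies \eqref{eq:main} with coefficient $\frac12-\epsilon$.
Since $g(v_j,k_j)\le m_j$ and $\beta(k_j)\le q$, we get $\int K_j\,d\gamma\ge\delta Tc_j/(10q^{1-2\epsilon})$ for all $j\in J$.
Summing over $j$ and using \eqref{eq:sumc} gives $|\gamma|\ge c\,\delta\,T/q^{1-2\epsilon}$. This exceeds $A$ when $p$ is large.
\end{proof}

\section{Proofs of Theorems \ref{thm:test} and \ref{thm:discrete}}

\begin{proof}[Proof of Theorem \ref{thm:test}]
For the upper bound, let $\gamma$ spread $C$ times the $n$th term of $S(g)$ uniformly on the $n$th octave.
By \eqref{eq:avg}, $g_\gamma(v,k)\le g(v,k)$ for $v\ge16$ and $k\ge2$. Now apply Lemma~\ref{lem:mix} and the monotonicity of $g_\gamma$.

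For the lower bound we may assume $\fail(g)\le\delta\le\delta_0$, and we must show $S(g)\le C\delta$.
For finitely many $n$, pick a point $(v_n,k_n)$ allowed in the $n$th supremum. Let $a_n=\phi(v_n,k_n)$ and $x_n=a_n^2/2-k_n$.
For any $\lambda$ in octave $n+1$, the number $v=a_n^2/\lambda^2$ lies in $[v_n/16,v_n]$.
By monotonicity of $\phi$, the triple $(a_n\sqrt v,v,k_n)$ is a target with slope $\lambda$, score $a_n$ and overhead $x_n$.

For those $n$ with $x_n>a_n^2/32$, apply Lemma~\ref{lem:common} with $\ell_{n+1}=x_n$ and one such target in every cell.
The octave has at least $a_n/6$ cells, so these $n$ satisfy $\sum a_ne^{-x_n}\le C\delta$.

For the other $n$, let $S'=\sum a_ne^{-x_n}$, and take $\lceil a_n\rceil$ equally spaced slopes in octave $n+1$.
With $\sigma_j=\frac12$ we have $\widetilde K_j\le Ce^{-b_j^2/4}$. Fix $\lambda\ge0$.
Each octave contributes at most $C$ to $\sum_j\widetilde K_j(\lambda)$, by the spacing of the slopes.
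All but three octaves have $b_j\ge a_n/2$ throughout, and these contribute at most $Ca_ne^{-a_n^2/16}\le Ca_ne^{-x_n}$.
So Lemma~\ref{lem:indep} applies with $\mu_j=c/(1+S')$. It gives $S'/(1+S')\le C\delta$, and hence $S'\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
(a) Each family in Section~\ref{sec:proof} is driven by finitely many independent Brownian motions on bounded intervals.
In each of finitely many stages, a hypothesis either rests or follows a fixed multiple of one of them.
These choices depend only on whether certain Brownian values at fixed times lie in fixed intervals.

Replace each Brownian motion by a symmetric walk with steps $\pm\sqrt{\Delta t}$, on a fine grid containing all the stage endpoints.
The increments are then bounded by $1$, and the conditional variances sum to the same $V$ at grid points.
By Donsker's theorem and Skorokhod's representation, we may assume that the walks converge uniformly to the Brownian motions, almost surely.
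Then the choices eventually coincide.
If a posterior reaches a target in the limit, it eventually does so at the preceding grid point, because the inequality for the mean is strict.
By Fatou's lemma, all lower bounds on the probability of reaching a target carry over. These were the only uses of the hypothesis on $\fail(g)$.

For the converse, recall that $\exp\big(\zeta M_t-\frac{\zeta^2}{2(1-\zeta/3)}V_t\big)$ is a supermartingale for $0\le\zeta<3$ \cite{F75}.
With $\zeta=\lambda/(1+\lambda/3)$, its exponent is $(\lambda M_t-\lambda^2V_t/2)/(1+\lambda/3)$.
If $m'\ge m+m^2/6v$, then
\[
\lambda m'-\frac{\lambda^2v}2\ \ge\ \Big(\lambda m-\frac{\lambda^2v}2\Big)+\frac\lambda3\cdot\frac{m^2}{2v}\ \ge\ \Big(1+\frac\lambda3\Big)\Big(\lambda m-\frac{\lambda^2v}2\Big).
\]
So the $\gamma$-mixture of these supermartingales, evaluated at $(m',v)$, is at least $U_\gamma(m,v)$. The proof of Lemma~\ref{lem:mix} now applies.

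(b) Use the targets $(m,v,0)$ with $m\ge g(v)$. Replace an attempt to reach $(m',v',0)$ by a single step.
With $b^2=m'^2/v'+2$, this step equals $\pm b\sqrt{v'}$ with probability $\frac12e^{-b^2/2}$ each, and $0$ otherwise.
Its even moments are at most those of $N(0,v')$, because $b^{2n}e^{-b^2/2}\le(2n/e)^n\le(2n-1)!!$.
So it is sub-Gaussian with variance proxy $v'$. As before, one such step shows that every target has $x_j\ge x_0$.

In Lemma~\ref{lem:common}, observe $B$ only at the times $s_n$. The same proof bounds from below the probability that some attempt makes a nonzero step.
The first nonzero step is positive with probability $\frac12$, and then its target is reached. So Lemma~\ref{lem:common} still holds.
Every target has $x_j=a_j^2/2$, and therefore belongs to the first class in the proof of Theorem~\ref{thm:main}.
That argument gives \eqref{eq:goal} with the constant $\beta(0)$, as required.
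\end{proof}

\end{document}
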